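# Exact disjunct and inclusive parameters of compressed sensing matrices from singular pseudo-symplectic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao, Tong and Zhang built binary compressed sensing matrices from singular pseudo-symplectic spaces and estimated the $z$ for which they are $(d,z)$ disjunct. This paper determines the optimal disjunct and inclusive parameters for every $d$ and all admissible types. We also treat the submatrices obtained by fixing the distinguished isotropic vector. In one family of these, the pattern given by Metsch's bound for subspaces avoiding hyperplanes breaks down. We strengthen that bound for arrangements of large rank, and so solve this family exactly when $a\ge 2r+\log_q r+c_0$. Here $a$ and $r$ are the reduced column and row dimensions, and $c_0$ is an absolute constant. The formula can fail when $r<a\le 2r-2$.

**Keywords** compressed sensing matrix, singular pseudo-symplectic space, disjunct matrix, inclusive matrix, hyperplane arrangement

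## 1 Introduction

Compressed sensing (CS) asks for an $s\times t$ matrix $\Phi$ such that every $x\in\mathbb R^t$ with few nonzero entries can be recovered from $y=\Phi x$. DeVore [1] gave deterministic binary matrices for this task. Li and Ge [2] used pooling designs to decode binary matrices efficiently.

Identify each column of a binary matrix with its support. The matrix is $(d,z)$ *disjunct* if every column has at least $z$ elements outside the union of any $d$ other columns. It is $(d,w)$ *inclusive* if every column has at most $w$ elements inside any such union. For $1\le d<t$, let $z(d)$ be the largest valid $z$ and $w(d)$ the smallest valid $w$. If all columns have weight $L$, then

$$w(d)=L-z(d). \tag{1}$$

For the inclusion matrix of subspaces of a finite vector space, D'yachkov et al. [3] proved a lower bound on $z(d)$ that is linear in $d$ and tight for $d\le q+1$. Ngo [4] restated the question as a problem on hyperplane arrangements. For unrestricted subspaces, that problem is answered by the dual form of a theorem of Metsch [5,6].

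Gao, Tong and Zhang [7] considered subspaces of prescribed types in a singular pseudo-symplectic space. Their Theorem 2 gives a bound linear in $d$, and they discuss tightness for special types. Metsch's theorem does not settle this setting, because only subspaces in a given position relative to the radical are counted.

This paper proves the following.

1) Theorem 1 determines $z(d)$ and $w(d)$ for the matrices of Ref. [7], for all $d$ and all admissible types.

2) Theorem 2 improves Metsch's bound for arrangements whose rank is larger than their size requires.

3) Theorem 3 treats the one nontrivial family of fixed-vector submatrices that the proof of Theorem 1 misses. It finds the largest $d$ with $z(d)>0$, and finds $z(d)$ itself under a dimension condition. Theorem 4 shows that this condition is nearly best possible.

These results concern the given matrices. We do not reduce their number of rows or improve their restricted isometry constants.

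## 2 Preliminaries

We first recall the geometry [8]. Let $q$ be even, and give $\mathbb F_q^{2\nu+2+l}$ the bilinear form with matrix

$$\operatorname{diag}\left(\begin{pmatrix}0&I^{(\nu)}\\ I^{(\nu)}&0\end{pmatrix},\begin{pmatrix}0&1\\1&1\end{pmatrix},0^{(l)}\right).$$

Let $E$ be spanned by the last $l$ unit vectors, and put $E'=E\oplus\langle e_{2\nu+1}\rangle$. The isotropic vectors form the hyperplane $V_0=\{x_{2\nu+2}=0\}$. On $V_0$ the form is alternating with radical $E'$. A totally isotropic $m$-subspace $P$ has *type* $(m,0,0,\varepsilon,k)$ if $\dim(P\cap E)=k$ and $\dim(P\cap E')=k+\varepsilon$.

Statements about hyperplanes in this paper hold for every prime power $q$. Using Gaussian coefficients, put

$$g_h=\frac{q^h-1}{q-1},\qquad M_{n,k}(h)=q^{h(n-k)}{n-h\brack k-h},\qquad \pi(n,k)=\prod_{i=0}^{k-1}(1-q^{i-n}),$$

with $M_{n,k}(h)=0$ for $h>k$. Recall that $q^{k(n-k)}\le{n\brack k}\le4q^{k(n-k)}$. We write $X\lesssim Y$ if $X\le q^cY$ for an absolute constant $c$.

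For $k<n$, let $Z_{n,k}$ be the piecewise linear function on $[0,\infty)$ through the points $(g_h,M_{n,k}(h))$, $h\ge0$. The $q$-Pascal rule gives

$$M_{n,k}(h)-M_{n,k}(h+1)=q^hM_{n-1,k}(h), \tag{2}$$

so that

$$Z_{n,k}(d)=M_{n,k}(j)-(d-g_j)M_{n-1,k}(j),\qquad g_j\le d\le g_{j+1}.$$

This function is convex and nonincreasing, and it vanishes exactly for $d\ge g_{k+1}$. If $h\le k\le n-2$, then by Eq. (2) its slope increases at $g_{h+1}$ by

$$q^hM_{n-2,k}(h)\ge q^hq^{k(n-k-2)}. \tag{3}$$

Let $\mathcal H$ be a set of hyperplanes of an $n$-dimensional space. Its *rank* is the codimension of $\bigcap\mathcal H$. A subspace is *free* if it lies in no member of $\mathcal H$, and $N_k(\mathcal H)$ denotes the number of free $k$-subspaces. For a free subspace $D$, put $\mathcal H|D=\{H\cap D:H\in\mathcal H\}$. For a nonzero vector or a point $v$, put $\mathcal H/v=\{H/\langle v\rangle:v\in H\in\mathcal H\}$.

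We identify hyperplanes with points of the dual space. The family $\mathcal H$ is *nested* if it contains all points of a $j$-dimensional subspace of the dual space and lies in a $(j+1)$-dimensional one, for some $j$.

**Lemma 1** (Metsch [5, Theorem 1.2], in the dual form of [6, Corollary 2.2]) If $k<n$ and $|\mathcal H|\le d$, then $N_k(\mathcal H)\ge Z_{n,k}(d)$.

Equality holds for nested families of size $d$. Both facts also follow from Lemma 3 below.

## 3 The construction

Let $m_0<m_1<m\le\nu$, and fix $P_0$ of type $(m_0,0,0,0,k_0)$. The matrix $\Phi$ of Ref. [7] has columns indexed by the subspaces of type $(m,0,0,1,k_1)$ containing $P_0$. Its rows are indexed by those of type $(m_1,0,0,1,k_2)$ containing $P_0$. An entry is 1 if the row is contained in the column, and 0 otherwise. Put

$$\kappa=k_1-k_0,\quad \rho=k_2-k_0,\quad a=m-m_0-\kappa-1,\quad r=m_1-m_0-\rho-1.$$

The types are *admissible* if $k_0\le k_2\le k_1\le l$ and $0\le r\le a$. We assume this throughout.

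Let $\Psi$ be the submatrix formed by the rows and columns that contain $e_{2\nu+1}$ itself. The column weights in the example of Ref. [7] are those of $\Psi$, so we study both matrices.

We work in $(P_0^\perp\cap V_0)/P_0$ and keep the names $E,E'$ for the images of these spaces. For a column $C$, put $K=C\cap E$ and $K'=C\cap E'$. Then $\dim K=\kappa$, $\dim K'=\kappa+1$ and $\dim C/K'=a$. A row $R\subseteq C$ is specified by three choices:

- its image $\bar R$, an $r$-subspace of $C/K'$;
- the subspace $F=R\cap K'$, of dimension $\rho+1$ and not contained in $K$;
- one of $q^{r(\kappa-\rho)}$ lifts of $\bar R$ modulo $F$.

For $\Psi$ we also factor out $e_{2\nu+1}$. Then $E'=E$, $K'=K$, and $F$ is any $\rho$-subspace of $K$. The column weights of $\Psi$ and $\Phi$ are therefore

$$L_0=q^{r(\kappa-\rho)}{\kappa\brack\rho}{a\brack r},\qquad L=q^{\kappa-\rho}L_0.$$

**Lemma 2** Let $C$ be a column of $\Phi$ or $\Psi$, and let $H$ be a hyperplane of $C$. If $H\supseteq K'$, or if $k_1<l$ and $H\not\supseteq K$, then $H=C\cap C'$ for another column $C'$. If $k_1=l$, every column contains $K'$.

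**Proof** If $H\supseteq K'$, the symplectic space $H^\perp/(H+E')$ has dimension at least 2. Choose $v\in H^\perp\setminus(C+E')$. In the second case choose $v\in E\setminus K$. In both cases $C'=H+\langle v\rangle$ is totally isotropic, and it meets $E$ and $E'$ in the same dimensions as $C$ does. Finally, if $k_1=l$, every column contains $E'$. ∎

**Theorem 1** For $1\le d<t$, the matrix $\Phi$ has $w(d)=L-z(d)$, where $z(d)$ is as follows.

1) If $r<a$, then $z(d)=q^{(r+1)(\kappa-\rho)}{\kappa\brack\rho}Z_{a,r}(d)$. In particular, $z(d)>0$ if and only if $d\le q+q^2+\dots+q^r$.

2) If $r=a$ and $k_1<l$, then $z(d)=Z_{m-m_0,\,m_1-m_0}(d+g_{a+1})$.

3) If $r=a$ and $k_1=l$, then $z(d)=L$.

**Proof** Given distinct columns $C,C_1,\dots,C_d$, enlarge each $C\cap C_i$ to a hyperplane of $C$. A row that is free for these hyperplanes lies in no $C_i$.

1) Write $Z=Z_{a,r}$. By Lemma 2, a nested family of $\min\{d,g_{r+1}\}$ hyperplanes containing $K'$ is cut out by columns. Hence $z(d)\le LZ(d)/{a\brack r}$, which is the stated value.

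For the reverse inequality we may assume $d<g_{r+1}$. Suppose that $d_1$ of our distinct hyperplanes contain $K'$ and $d_2$ do not. Choose a row $R\subseteq C$ uniformly. Whether $R$ lies in a hyperplane of the first kind depends only on $\bar R$. By Lemma 1, it lies in none of them with probability at least $Z(d_1)/{a\brack r}$.

Now fix $\bar R$, and let $H\not\supseteq K'$. A uniform vector of the random set $F\setminus K$ is uniform on $K'\setminus K$. Thus $F\subseteq H$ with probability at most $1/q$. When $F\subseteq H$, a fraction $q^{-r}$ of the lifts lie in $H$. The fraction of free rows is therefore at least

$$Z(d_1)\,(1-d_2q^{-r-1})\Big/{a\brack r}.$$

Convexity and $Z(g_{r+1})=0$ give

$$Z(d)\le Z(d_1+d_2)\le Z(d_1)\Bigl(1-\frac{d_2}{g_{r+1}-d_1}\Bigr)\le Z(d_1)(1-d_2q^{-r-1}),$$

which proves the claim.

2) The rows in $C$ are the $(m_1-m_0)$-subspaces $R$ with $R+K=C$. Equivalently, they lie in none of the $g_{a+1}$ hyperplanes containing $K$. Add these hyperplanes to ours and apply Lemma 1. For equality, extend them to a nested family and use Lemma 2.

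3) Every column contains $K'$, and $R+K'=C$ for every row $R\subseteq C$. So such a row lies in no other column. ∎

The next statement makes the decoding criterion $z>w$ of Refs. [2,7] exact, apart from ties.

**Corollary 1** Estimate $x_i$ by the median of the measurements in column $i$ of $\Phi$. If $z(d)-w(d)>2e$, this recovers every $d$-sparse signal despite $e$ arbitrary errors. If $z(d)-w(d)<2e$, it fails for some such signal and errors.

**Proof** In the first case, at least $z(d)-e>L/2$ of these measurements equal $x_i$. In the second, take the indicator vector of $d$ columns covering $w(d)$ rows of another column. With at most $e$ errors, more than half the measurements of that column can be made positive. ∎

The proof of Theorem 1 covers most types of $\Psi$. If $r<a$, it gives $z(d)=L_0Z_{a,r}(d)/{a\brack r}$ in two situations. When $\rho\ge1$, a hyperplane of $K$ contains less than $1/q$ of its $\rho$-subspaces. When $\kappa=0$ or $k_1=l$, we may take $d_2=0$. If $r=a$, the proof gives $z(d)=Z_{a+\kappa,a+\rho}(d+g_a)$ for $k_1<l$, and $z(d)=L_0$ for $k_1=l$. If $r=\rho=0$, there is only one row. This leaves

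$$k_0=k_2<k_1<l,\qquad 1\le r<a. \tag{4}$$

Here a hyperplane not containing $K$ covers more rows than one containing $K$. To handle this case we need a stronger form of Lemma 1.

Let $\mathcal H$ be a family of $d$ hyperplanes of an $n$-dimensional space $C$. We randomize the usual greedy proof of disjunctness. At step $i$, choose by any rule a *pivot* $H_i\in\mathcal H$ containing $f_1,\dots,f_{i-1}$, and then choose $f_i$ uniformly from $C\setminus H_i$. Stop when no pivot exists. Let $J$ be the number of completed steps, and put $\lambda_h=\lambda_h(\mathcal H)=\Pr(J=h)$.

The vectors $f_i$ are linearly independent, and so are the linear forms defining the pivots. Factoring out a subspace of $\bigcap\mathcal H$ does not change the law of $J$.

**Lemma 3** The numbers $\lambda_h$ do not depend on the pivot rule. Moreover,

$$N_k(\mathcal H)=\sum_h\lambda_hM_{n,k}(h)\quad(0\le k\le n),\qquad \mathbb E\,g_J=d. \tag{5}$$

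**Proof** The first identity is clear if $k=0$ or $\mathcal H$ is empty. Otherwise, every free $k$-subspace has $q^k-q^{k-1}$ vectors outside $H_1$. Double counting gives

$$N_k(\mathcal H)=q^{n-k}\,\mathbb E\,N_{k-1}(\mathcal H/f_1).$$

Since $q^{n-k}M_{n-1,k-1}(h-1)=M_{n,k}(h)$, the identity follows by induction on $n$. The matrix $(M_{n,k}(h))_{k,h}$ is triangular with nonzero diagonal, so the identity determines the $\lambda_h$. For $k=n-1$ it reads $g_n-d=\mathbb E(g_n-g_J)$. ∎

Thus $N_k(\mathcal H)=\mathbb E\,Z_{n,k}(g_J)$ for $k<n$, and Lemma 1 is Jensen's inequality. For a nested family $J\in\{j,j+1\}$, so equality holds. This use of convexity resembles Bollobás's bound for cliques [9].

The next lemma shows that the law of $J$ cannot drop abruptly below the rank. Its first step is a probabilistic form of Weisner's identity [10].

**Lemma 4** If $p\ge2$ and $\mathcal H$ has rank at least $p$, then $\lambda_{p-1}\le p\,q^{p-1}\lambda_p$.

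**Proof** We may assume $\bigcap\mathcal H=0$. Suppose first that $n=p$. For each point $v$, put $\mu_v=\lambda_{p-1}(\mathcal H/v)$.

Order $\mathcal H$ and always take the first available pivot. If $J\ge p-1$, the first $p-1$ pivots meet in a point $v$. These steps are also a run, with the same probability, of the process for $\{H\in\mathcal H:v\in H\}$. Hence $\lambda_{p-1}\le\sum_v\mu_v$.

On the other hand, taking any $H\in\mathcal H$ as the first pivot gives

$$q^{p-1}\lambda_p=\sum_{v\notin H}\mu_v.$$

Sum this over $p$ members with zero intersection. Every point is counted at least once, so the claim follows.

Now let $n>p$, and let $D$ run over the free $p$-subspaces. For $k\le p$ we have

$$\sum_DN_k(\mathcal H|D)={n-k\brack p-k}N_k(\mathcal H),\qquad {n-k\brack p-k}M_{n,k}(h)=M_{n,p}(h)M_{p,k}(h).$$

By Eq. (5) and triangularity, $\sum_D\lambda_h(\mathcal H|D)=M_{n,p}(h)\lambda_h$ for $h\le p$. Every $\mathcal H|D$ has rank $p$. Sum the inequality already proved over $D$, and use $M_{n,p}(p-1)\ge M_{n,p}(p)>0$. ∎

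A *pencil* is the set of $q+1$ hyperplanes through a subspace of codimension 2. An ordered triple $(H,H',H'')$ of distinct hyperplanes in a pencil is *open* if $H,H'\in\mathcal H$ and $H''\notin\mathcal H$. Let $\Omega(\mathcal H)$ count the open triples.

**Theorem 2** Let $1\le j\le k\le n-2$ and $d=g_j+u$ with $1\le u\le q^j$. If $\mathcal H$ consists of $d$ hyperplanes of $\mathbb F_q^n$ and has rank at least $j+2$, then

$$N_k(\mathcal H)\ge Z_{n,k}(d)+\frac{q^{k(n-k-2)}}{j+3}\max\Bigl\{u,\ q^{-c_1}\frac{\Omega(\mathcal H)}d\Bigr\},$$

where $c_1$ is an absolute constant.

**Proof** Put $\xi=g_J$, $\Theta=\mathbb E(\xi-g_{j+1})_+$ and $\Theta'=\mathbb E(g_j-\xi)_+$. Subtract from $Z_{n,k}$ the affine function that agrees with it on $[g_j,g_{j+1}]$. Eqs. (3) and (5) give

$$N_k(\mathcal H)-Z_{n,k}(d)\ge q^{k(n-k-2)}\bigl(q^j\Theta+q^{j-1}\Theta'\bigr). \tag{6}$$

We have $\Pr(J\ge j+2)\le q^{-j-1}\Theta$, so Lemma 4 gives $\lambda_{j+1}\le(j+2)\Theta$. Consequently

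$$u=\mathbb E(\xi-g_j)\le q^j\Pr(J\ge j+1)+\Theta\le(j+3)q^j\Theta. \tag{7}$$

This proves the bound involving $u$.

Next we relate $\Omega(\mathcal H)$ to the variance of $\xi$. Let $\ell$ run over the pencils meeting $\mathcal H$, and put $e_\ell=|\ell\cap\mathcal H|$ and $W=\sum_\ell(e_\ell-1)$. Then

$$N_{n-2}(\mathcal H)={n\brack2}-dg_{n-1}+W.$$

For the family of all hyperplanes through a subspace of codimension $h$, we have $J=h$ and $W=g_h(g_h-1)/(q+1)$. So Eq. (5) gives $(q+1)W=\mathbb E\,\xi(\xi-1)$ for every family. Since $\sum_\ell e_\ell(e_\ell-1)=d(d-1)$, it follows that

$$\Omega(\mathcal H)=\sum_\ell e_\ell(e_\ell-1)(q+1-e_\ell)\le q\sum_\ell(e_\ell-1)(q+1-e_\ell)=q\operatorname{Var}\xi.$$

We also need a tail bound. Suppose three given members are the pivots at steps $i-2,i-1,i$. At each earlier step, their forms and the form of the current pivot are independent, and the new vector lies in all three members. Given the past and this independence, the latter event has probability $q^{-3}$. Hence $\Pr(J\ge i)\le d^3q^{9-3i}$ for $i\ge3$.

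Now use $\operatorname{Var}\xi\le\mathbb E(\xi-g_j)^2$ and split into three ranges.

- The range $J\le j+1$ contributes at most $q^j\,\mathbb E|\xi-g_j|=q^j(u+2\Theta')$.
- The range $j+2\le J\le2j+2$ contributes at most $2q^{2j+2}\Theta$.
- The range $J\ge2j+3$ contributes at most $\sum_{i\ge2j+3}d^3q^{9-i}\lesssim q^j$.

Since $d\ge q^{j-1}$ and $u\ge1$, we obtain $\Omega(\mathcal H)/d\lesssim u+\Theta'+q^j\Theta$. Eqs. (6) and (7) finish the proof. ∎

For $u\ge2$, the term involving $u$ is optimal up to a factor $4(j+3)$. Indeed, add to a nested family of size $d-1$ a hyperplane that raises its rank. The new family has $N_k=Z_{n,k}(d-1)-Z_{n-1,k}(d-1)$. This exceeds $Z_{n,k}(d)$ by $(u-1)M_{n-2,k}(j)\le4uq^{k(n-k-2)}$.

**Lemma 5** Let $|\mathcal H|=d\ge g_j$ with $j\ge1$, and let $K$ be a $\kappa$-subspace. Put $\beta=g_{\max\{j-\kappa,0\}}$. Then at least $\beta-2\Omega(\mathcal H)/d$ members of $\mathcal H$ contain $K$.

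**Proof** For a vector $v\ne0$, suppose $d_v$ members contain $v$, and put $e=d-d_v$. The pencil through two members not containing $v$ has exactly one hyperplane containing $v$. A given member of $\mathcal H$ arises in this way from at most $e(q-1)$ ordered pairs. Thus

$$\Omega(\mathcal H)\ge e(e-1)-d_ve(q-1)=e(d-1-qd_v).$$

If the last factor is positive, then $e>d/2$. So in all cases $qd_v\ge d-1-2\Omega(\mathcal H)/d$.

Suppose $d_K$ members contain $K$. Counting the zero vector, which lies in all $d$ members, we have $q\sum_{v\in K}d_v=q^\kappa(d+(q-1)d_K)$. Therefore

$$(q-1)d_K\ge q^{-\kappa}\bigl((q-1)d+1\bigr)-1-2\Omega(\mathcal H)/d.$$

As $(q-1)d+1\ge q^j$, the claim follows for $j\ge\kappa$. For $j<\kappa$ it is trivial. ∎

We now return to $\Psi$.

**Theorem 3** Assume Eq. (4), and let $z(d)$ refer to $\Psi$.

1) For $1\le d\le g_{r+1}$,
$$(1-dq^{-a})\,q^{r\kappa}Z_{a,r}(d)\le z(d)\le q^{r\kappa}Z_{a,r}(d).$$
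In particular, $z(d)>0$ if and only if $d<g_{r+1}$.

2) There is an absolute constant $c_0$ with the following property. Let $a\ge2r+\log_qr+c_0$, and let $d=g_j+u$ with $0\le j\le r$ and $1\le u\le q^j$. Then

$$z(d)=L_0\min_b\frac{\pi(r,j)}{\pi(a,b)}\Bigl(1-uq^{-r}-q^{-a}\min\{q^j-u,\lfloor q^{b-1}\rfloor\}\Bigr), \tag{8}$$

where $b$ runs over the integers with $\max\{0,j+1-\kappa\}\le b\le j+1$.

**Proof** The rows in a column $C$ are the $r$-subspaces meeting $K$ trivially. By Lemma 2, $z(d)$ is the least number of free rows over all families $\mathcal H$ of $d$ hyperplanes of $C$. Write $Z=Z_{a,r}$.

Let $D$ be a uniform complement of $K$ in $C$. A uniform $r$-subspace of $D$ is a uniform row. So the number of free rows is $q^{r\kappa}Q(\mathcal H)$, where

$$Q(\mathcal H)=\mathbb E\,N_r(\mathcal H|D)$$

and the count is taken to be zero when $D$ is not free.

View $D$ as the graph of a random linear map from a fixed complement to $K$. A hyperplane containing $K$ never contains $D$. Any other hyperplane contains $D$ with probability $q^{-a}$. Two distinct hyperplanes both contain $D$ with probability at most $q^{-2a}$.

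1) The complement $D$ is free with probability at least $1-dq^{-a}$, which is positive because $d\le g_a<q^a$. Lemma 1 gives the lower bound. A nested family of hyperplanes containing $K$ gives the upper bound.

2) We first show that an optimal family has rank $j+1$, and then optimize among such families. Let $A\subseteq C^*$ be the annihilator of $K$, of dimension $a$ and codimension $\kappa$.

*Step 1: a family for comparison.* Let $j\ge1$, and take $\beta$ from Lemma 5. Choose $U'\subset U\subseteq C^*$ of dimensions $j$ and $j+1$, with $\dim(U'\cap A)=\max\{j-\kappa,0\}$. Let $\mathcal H_*$ consist of the points of $U'$ and $u$ further points of $U$. At most $\beta+u$ members contain $K$. For large $c_0$ we have $d^2\le q^a$, so the Bonferroni inequality gives

$$\Pr(D\text{ is free})\le1-(d-\beta-u-1)q^{-a}.$$

Suppose $D$ is free. If restriction to $D$ is injective on $U$, then $N_r(\mathcal H_*|D)=Z(d)$. Otherwise its kernel in $U$ is one of the $q^j$ points outside $U'$, an event of probability at most $q^{j-a}$. The count is then

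$$Z(g_j)=Z(d)+uM_{a-1,r}(j)\le Z(d)+uq^{-r}{a\brack r}.$$

Since $j\le r$ and $Z(d)\le{a\brack r}$, we get

$$Q(\mathcal H_*)\le\bigl(1-(d-\beta)q^{-a}\bigr)Z(d)+3uq^{-a}{a\brack r}. \tag{9}$$

*Step 2: larger rank is not optimal.* Let $\mathcal H$ have rank at least $j+2$, which forces $j\ge1$. Write $\Omega=\Omega(\mathcal H)$, and fix $j+2$ independent members. Let $G$ be the event that $D$ is free, that distinct members have distinct restrictions, and that the fixed members remain independent. On $G$, an open triple stays open unless its third hyperplane has the same restriction as some member. Distinct open triples also remain distinct on $G$.

For any given triple, these requirements can fail only if one of at most

$$d+qd^2+g_{j+2}+(q+1)d\lesssim q^{2r}$$

specified hyperplanes contains $D$. So for large $c_0$,

$$\Pr(G)\ge\tfrac12,\qquad \mathbb E\bigl[1_G\,\Omega(\mathcal H|D)\bigr]\ge\tfrac12\Omega.$$

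By Lemma 5, $D$ is free with probability at least $1-(d-\beta+2\Omega/d)q^{-a}$. Apply Theorem 2 on $G$, and Lemma 1 to every other free $D$. Subtracting Eq. (9) gives

$$Q(\mathcal H)-Q(\mathcal H_*)\ge\frac{q^{r(a-r-2)}}{2(r+3)}\max\Bigl\{u,q^{-c_1}\frac\Omega d\Bigr\}-\Bigl(3u+\frac{2\Omega}d\Bigr)q^{-a}{a\brack r}.$$

Now ${a\brack r}\le4q^{r(a-r)}$ and $q^{a-2r}\ge rq^{c_0}$. The right side is therefore positive for a large absolute $c_0$. Hence an optimal family lies in a subspace $U\subseteq C^*$ of dimension $j+1$.

*Step 3: families inside $U$.* Put $U_0=U\cap A$ and $b=\dim U_0$. The possible values of $b$ are exactly those in Eq. (8). Let $Y\subseteq U$ have $\dim Y=y$ and $\dim(Y\cap U_0)=y'$. We claim that, for a uniform row $R$, the forms of $U$ vanishing on $R$ are exactly those of $Y$ with probability

$$q^{-ry}\,\pi(r,j+1-y)\,\pi(a-r,y')\big/\pi(a,b). \tag{10}$$

To see this, evaluate forms at $r$ vectors chosen uniformly and independently from $C$. This gives a uniform linear map $\varphi:C^*\to\mathbb F_q^r$. The vectors span a row exactly when $\varphi|_A$ is onto. This event has probability $\pi(a,r)$, and conditionally on it the row is uniform.

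The kernel of $\varphi|_U$ equals $Y$ with probability $q^{-ry}\pi(r,j+1-y)$. In that case $\varphi(U_0)$ has dimension $b-y'$, so $\varphi|_A$ is onto with conditional probability

$$\pi(a-b,r-b+y')=\pi(a,r)\,\pi(a-r,y')/\pi(a,b).$$

This proves Eq. (10).

Let $T$ be the set of the $q^j-u$ points of $U$ outside $\mathcal H$, and suppose $\tau$ of them lie in $U_0$. A row is free exactly when all points of its space $Y$ belong to $T$. The terms of Eq. (10) with $y\le1$ sum to

$$\frac{\pi(r,j)}{\pi(a,b)}\bigl(1-uq^{-r}-\tau q^{-a}\bigr). \tag{11}$$

By the Bose–Burton theorem [11], a set of points of $U_0$ containing no projective line has at most $\lfloor q^{b-1}\rfloor$ elements. Deleting one point from each line shows that $T$ contains at least $\tau-\lfloor q^{b-1}\rfloor$ lines of $U_0$. As $a\ge2r+2$, we have $q^{-2r}\pi(a-r,2)\ge q^{-a}$. So by Eq. (10), each such line contributes at least $q^{-a}\pi(r,j)/\pi(a,b)$. Together with $\tau\le q^j-u$, this gives the lower bound in Eq. (8).

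For equality, take a hyperplane $U'$ of $U$, not containing $U_0$ if $b\ge1$. Choose $T$ outside $U'$, with as many points as possible in $U_0$. Then $T$ contains no line and $\tau=\min\{q^j-u,\lfloor q^{b-1}\rfloor\}$. Hence Eq. (11) is the exact fraction of free rows. ∎

**Theorem 4** Assume Eq. (4), with $\kappa=1$ and $r<a\le2r-2$. Then $z(q+1)$ is strictly smaller than the right side of Eq. (8).

**Proof** Here $j=1$, $u=q$, and the minimum in Eq. (8) occurs at $b=1$. By Eq. (10), it counts the free rows of a pencil with exactly one member $H_\infty\supseteq K$.

A uniform row lies in $H_\infty$ with probability $\alpha=(q^{a-r}-1)/(q^a-1)<q^{-r}$. It lies in a hyperplane not containing $K$ with probability $q^{-r}$, even when its image in $C/K$ is given. Since $\kappa=1$, the pencil through two such hyperplanes has a member containing $K$. So the row lies in both with probability $q^{-r}\alpha$.

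Replace $H_\infty$ by a hyperplane outside the pencil that does not contain $K$. The fraction of covered rows increases by at least

$$q^{-r}-q^{1-r}\alpha-\alpha>\frac{1-q^{-r}}{q^a-1}-q^{1-2r}>q^{-a-1}-q^{1-2r}\ge0.\qquad∎$$

**Example 1** Take $q=4$, $m_0=2$, $m_1=5$, $m=8$, $k_0=k_2=1$, $k_1=2$ and $l=3$, as for the second matrix in the example of Ref. [7]. Then $a=4$, $r=2$ and $L=22\,848$. Theorem 1 gives

$$z(d)=\begin{cases}64(356-20d),&1\le d\le5,\\ 1024(21-d),&5\le d\le21.\end{cases}$$

Thus $z(d)>0$ exactly for $d\le20$, and $z(d)>w(d)$ exactly for $d\le9$. The ranges given in Ref. [7] are $d\le17$ and $d\le8$.

The values $5712$ and $5696-320d$ printed there combine the weight $L_0$ of $\Psi$ with the ratio $z(d)/L$ that $\Phi$ has for $d\le5$. For $\Psi$ itself, $z(1)=5712\cdot15/16=5355<5376$, so the two matrices have to be distinguished.

## 4 Conclusions

The disjunct and inclusive parameters of $\Phi$ are now known exactly for every $d$ and all admissible types. The same holds for $\Psi$ outside the case of Eq. (4). In that case the largest $d$ with $z(d)>0$ is always known, and Theorem 2 leads to the exact value of $z(d)$ when $a\ge2r+\log_qr+c_0$. The leading term $2r$ cannot be lowered in general. For smaller $a$, we have proved the two-sided estimate of Theorem 3 but no exact formula.
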